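# Patient Purging: Any-Space Bayesian Inference without a Cache Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

We present **Patient Purging**, a rule that tells a backtracking algorithm such as Value Elimination what to discard when its cache is full. Factors are binned by the logarithm of the time they took to compute, and the oldest factor of the fullest bin is discarded. The rule has no parameters and never inspects the network. We analyze it for the recursive form of the search, under any static or dynamic variable ordering whose choices depend only on the current subproblem. Let $n$ be the number of variables and $\Delta$ the largest number of subcalls that one call makes. We prove that: (1) with a cache of $(1+1/\delta)S\cdot\mathrm{poly}(n,\Delta)$ factors, the rule comes within a factor $1+\delta$ of the best fixed choice of $S$ factors to cache; (2) for every fixed $\epsilon>0$, if *any* schedule, top-down or bottom-up, evaluates the same subproblems in $T$ steps with $S$ memory cells, then with a cache of $S^{1+\epsilon}\,\mathrm{poly}(n,\Delta)$ factors the rule takes $O(T^{1+1/\epsilon})$ steps; (3) no purging rule can guarantee a smaller exponent; and (4) on some networks the rule runs in polynomial time while LRU, FIFO, and the scheme originally proposed for Value Elimination take $2^{\Omega(n/\log n)}$ steps with the same cache.

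## 1 Introduction

Patient Purging is a way of managing the cache of a backtracking algorithm for inference in Bayesian networks. It makes its decisions during search, using only a step counter. Nevertheless, it comes within a polynomial of every way of trading time for space on the subproblems that the search generates, and the degree of this polynomial is the best possible.

The rule answers a question suggested by Value Elimination (Bacchus, Dalmao, & Pitassi 2003). That algorithm stores the sums it computes as *factors*, any of which can be thrown away and recomputed later. When memory runs out its implementation discards half of the factors, favoring those with small dependency sets and large subsumed sets. Its authors note that other schemes are possible, and prove nothing about any of them. Does some purging scheme come with a guarantee?

The theory of paging does not settle this. There the sequence of requests is fixed and each miss has a set price (Sleator & Tarjan 1985; Young 2002). In backtracking a miss launches a search, whose own requests can miss in turn and flush the cache. The requests thus depend on the scheme, and its mistakes can multiply from one level of the search to the next.

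The known guarantees for inference avoid this difficulty by planning the use of memory in advance. Recursive conditioning decides beforehand what to cache (Darwiche 2001), and finding the best decision is a search problem of its own (Allen & Darwiche 2003). Adaptive caching (Mateescu & Dechter 2007) and the query plans of (Deeds *et al.* 2025) reset their caches at points computed from a static decomposition. Such plans are hard to make when zeros and dynamic orderings determine which subproblems arise.

Favoring results that were expensive to obtain is an old heuristic, found in function caching (Pugh 1988) and in game search (Breuker, Uiterwijk, & van den Herik 1994). The closest earlier work is Dynamic Tensor Rematerialization (Kirisame *et al.* 2021), which evicts by the ratio of cost to staleness. Its authors prove an upper bound for linear feedforward networks, and a lower bound for deterministic heuristics against a planner that may reorder the computation. To our knowledge, no purging rule has been shown to approach the best schedule on arbitrary recursions. Our proof borrows two ideas. Waiting in proportion to a cost comes from rent-or-buy arguments (Karlin *et al.* 1988). Cutting a computation into blocks with small boundaries comes from pebbling (Hopcroft, Paul, & Valiant 1977), and was used to plan recomputation offline in (Kumar *et al.* 2019). In our case the blocks occur only in the analysis, and the algorithm never finds them.

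We first describe the search and the rule. We then compare the rule with fixed cache allocations, with arbitrary schedules, and with existing purging schemes. Finally, we show that its tradeoff is tight.

## 2 Patient Purging

### 2.1 The Search and its Call Graph

A factor consists of a subsumed set Sset of variables, a dependency set Dset of assignments, and the value obtained by summing out Sset under Dset. We use the recursive form of the search given in Table 1. Here Sset is a connected set of unassigned variables in the moral graph, and Dset holds the assignments to its neighbors. Evidence is assigned beforehand, and we assume that the remaining graph is connected.

```
Solve(Sset, Dset)
1.  if (Sset, Dset) is in the cache, return its value
2.  V = select(Sset, Dset);  sum = 0
3.  foreach a ∈ Dom[V]
4.     prod = product, at V=a, of the CPTs that V completes
5.     foreach component C of Sset − {V}, while prod != 0
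6.        prod *= Solve(C, assignments to the neighbors of C)
7.     sum += prod
8.  Store(Sset, Dset, sum)
9.  return sum
```

Table 1: The search in recursive form.

The original presentation of Value Elimination discovers components as it backtracks. Table 1 identifies them first, as do AND/OR search (Mateescu & Dechter 2005) and component caching (Bacchus, Dalmao, & Pitassi 2009). Our theorems concern this form.

We assume that *the subcalls of a subproblem are determined by that subproblem*. This allows static orderings, dynamic orderings computed from (Sset, Dset), and a preference for variables that are forced within the subproblem. It excludes orderings that depend on the history of the search, such as those based on activity scores.

Under this assumption the subproblems are the nodes of a rooted acyclic **call graph** $\Gamma$, with one arc for each subcall. Parallel arcs are allowed. Let $n$ bound the number of nodes on a path, and let $\Delta\ge1$ bound the out-degree. For a network with domains of size at most $d$, we can take $n$ to be the number of unobserved variables, and $\Delta\le nd$. Our upper bounds use nothing else about $\Gamma$. Hence they also apply to recursive conditioning, and to versions of Table 1 that exploit context specific structure and satisfy the assumption.[^1]

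[^1]: The proofs of the upper bounds also allow a miss to skip some of its arcs, e.g., because a nogood prunes them, and to take the others in any order.

A call is a *hit* if it returns at line 1, and a *miss* otherwise. We measure time by counting calls. Number the calls in the order in which they start, and refer to these numbers as *steps*. A call $c$ and the calls nested inside it occupy an interval of steps $[\mathrm{start}(c),\mathrm{end}(c)]$. We say that $c$ *covers* these steps, and write $|c|$ for their number. No step is covered by more than $n$ calls, and two calls to the same node are never nested.

A *purging scheme* with cache $M$ may store the result of each miss and may discard entries, keeping at most $M$ of them. It is *online* if its decisions depend only on the run so far, including the CPT entries that have been read. Otherwise it is *clairvoyant*.

### 2.2 The Rule

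Let $T_0$ be the running time with no cache, and put
$$L=1+\lfloor\log_2T_0\rfloor\le n\log_2(\Delta+1).$$
Patient Purging implements line 8 as follows. It uses at most $L$ bins, although it does not need to know $L$.

```
Store(factor computed by the call c)
1.  append the factor to bin number floor(log2 |c|)
2.  if the cache holds more than M factors
3.     discard the oldest factor of a fullest bin
```

Note that $|c|$ is the time the call actually took, and that hits change nothing. The overhead is a counter and one queue per bin.

The effect of the rule is to keep each factor for a time proportional to its cost. Call a run **$K$-patient** if, whenever $c$ and a later $c'$ are misses of the same node,
$$\mathrm{start}(c')-\mathrm{start}(c)\ge K|c|.$$

PROPOSITION 1 *Every run of Patient Purging with cache $M$ is $K$-patient for $K=M/(2nL)$.*

**Proof.** The entry made by $c$ was discarded before $c'$ started, say on the return of a call ending at step $\tau<\mathrm{start}(c')$. At that moment it was the oldest of more than $M/L$ entries in its bin. At most $n$ of these entries came from $c$ or from calls enclosing $c$. Each of the others came from a call of length more than $|c|/2$ lying inside $(\mathrm{end}(c),\tau]$. Since a step is covered by at most $n$ calls,
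$$n\,(\tau-\mathrm{end}(c))\ge (M/L-n)\,|c|/2 .$$
Hence $\mathrm{start}(c')-\mathrm{start}(c)\ge \tau-\mathrm{end}(c)+|c|\ge M|c|/(2nL)$. ∎

### 2.3 Repaid Misses

Patience limits the share of time that can go into recomputing any one factor. A *window* is an interval $W$ of steps. Among the misses of a node that intersect $W$, call the last one **final** and the others **repaid**. Both notions are relative to $W$.

PROPOSITION 2 *In a $K$-patient run with $K\ge1$, the repaid misses of any one node cover at most $|W|/K$ steps of $W$.*

**Proof.** Let $c_1,\dots,c_p$ be the misses of the node that intersect $W$, in order, and let $x_i$ be the first step of $c_i$ in $W$. Fix $i<p$ and put $o=x_i-\mathrm{start}(c_i)$. Then $c_i$ covers $|c_i|-o$ steps of $W$, and $x_{i+1}=\mathrm{start}(c_{i+1})$. So
$$x_{i+1}-x_i\ge K|c_i|-o\ge K(|c_i|-o).$$
Summing over $i<p$ proves the claim, since $x_p-x_1\le|W|$. ∎

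This holds for all nodes and all windows at once. We are therefore free to decide, after the run is over, which factors mattered during which periods.

## 3 Performance Guarantees

### 3.1 Fixed Cache Allocations

Let $U$ be a set of nodes. Let $T_U(v)$ be the length of a call to $v$ that starts with an empty cache, stores exactly the nodes of $U$, and never purges. Choosing $U$ under a size limit is the allocation problem of recursive conditioning, taken at the level of individual entries.

THEOREM 1 *Let $S\ge1$, $\delta>0$ and $M\ge2(1+1/\delta)\,nLS$. Under Patient Purging, every call $c$ to a node $v$ satisfies $|c|\le(1+\delta)\,T_U(v)$ for every set $U$ of at most $S$ nodes.*

**Proof.** Let $U'$ consist of $v$ and the nodes of $U$ reachable from $v$. Let $\sigma(u)$ be the number of nonempty paths from $u$ that have no interior node in $U$. The run defining $T_U(v)$ misses each node of $U'$ exactly once. Assigning each call after the first to the nearest enclosing miss of a node in $U'$ gives
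$$T_U(v)=1+\sum_{u\in U'}\sigma(u).$$

Now let $W$ be the steps of $c$, and mark those covered by a repaid miss of a node in $U$. At most $S|W|/K$ steps are marked. Consider an unmarked step other than the first. The nearest miss that properly encloses it and has its node $u$ in $U'$ is final. So the step is determined by $u$ and one of the paths counted by $\sigma(u)$. Therefore $|W|\le S|W|/K+T_U(v)$. By Proposition 1 we have $K\ge(1+1/\delta)S$, and the bound follows. ∎

Taking $v$ to be the root compares the rule with the best allocation for the whole run. The theorem also permits a different $U$ for each of a number of disjoint calls. Thus it covers schemes that condition on a cutset and start a fresh cache for each of its instantiations.

### 3.2 Arbitrary Schedules

We now compare the rule with a planner that knows $\Gamma$ and may evaluate it in any order. A **schedule** works with memory cells, each labeled by a node, and has three moves:

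- It may *open* a new cell for any node.
- For an arc $(v,w)$, it may *fold* a finished cell for $w$ into a cell for $v$ that has not yet received this arc. A cell is *finished* once it has received every arc leaving its node.
- It may *free* a cell.

A node may be given many cells over time, and we regard these as distinct. The schedule ends holding a finished cell for the root. We charge it only for its number $T\ge1$ of folds, and for the largest number $S$ of cells held at once.

Variable elimination over the same factors is a schedule, even if it frees its tables early, builds them in slices, or recomputes them. So is a run of Table 1 under any clairvoyant scheme. With cache $M$ and time $t$, such a run uses at most $M+n$ cells and $t-1$ folds.

THEOREM 2 *Suppose $\Gamma$ has a schedule with $S$ cells and $T$ folds. Let $B\ge2$ be an integer, let $m=(B+1)S$, and let $h\ge0$ be the least integer with $T\le mB^h$. Then every $K$-patient run with $K\ge2(h+1)m$ takes at most $4T(3\Delta S)^h+2$ steps.*

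**Proof.** We first map the run into the schedule. Give the root call the finished root cell with which the schedule ends. Suppose that a miss has been given the cell $a$ and makes a subcall along the arc $e$. The schedule folded exactly one finished cell $a'$ into $a$ along $e$. Give the subcall the cell $a'$, and *map* the subcall, and the step at which it starts, to that fold. Every step but the first is now mapped to a fold.

Number the folds $1,\dots,T$. A cell is *live at cut $i$* if it takes part in one of the first $i$ folds, and either takes part in a later fold or is the root cell just mentioned. At most $S$ cells are live at any cut.

For an interval $I$ of folds and a window $W$, let $N(I,W)$ be the number of steps of $W$ mapped into $I$. Put $\ell=\lceil T/B^h\rceil\le m$ and $q=2\Delta m$. We prove by induction on $j$ that, for all $W$ and all $I$ with $|I|\le\ell B^j$,
$$N(I,W)\le \ell q^j+(j+1)\,\frac{m|W|}{K}. \tag{1}$$

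For $j=0$, consider a single fold, along an arc leaving $v$. Each step mapped to it starts a subcall of a miss of $v$, and each miss of $v$ makes at most one such subcall. The final miss contributes at most one step of $W$. By Proposition 2, the repaid misses contribute at most $|W|/K$. Summing over at most $\ell\le m$ folds gives (1).

For $j\ge1$, divide $I$ into at most $B$ consecutive *blocks* of at most $\ell B^{j-1}$ folds each. Let $A$ be the set of cells live at a cut bounding some block, and let $U$ be the set of their labels. Then $|U|\le|A|\le m$. Observe:

> (∗) If a cell outside $A$ takes part in a fold of some block, then all of its folds are in that block, and it is not the root cell.

Mark the steps of $W$ covered by a repaid miss of a node in $U$. There are at most $m|W|/K$ of them. Call the immediate subcalls of the final misses of nodes in $U$ *heads*. There are at most $\Delta m$ heads.

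We claim that *if an unmarked step $x$ of $W$ is mapped into a block, then some head covers $x$, and the innermost such head is mapped into the same block.* To see this, start with the call that begins at $x$ and move up the stack. If the current call is mapped into the block and the cell of its parent is outside $A$, then by (∗) the parent is not the root call and is also mapped into the block. So we eventually reach a call $g$ whose parent has its cell in $A$, and every call from $g$ down to $x$ is mapped into the block. The parent of $g$ is a miss of a node in $U$, and it covers the unmarked step $x$, so it is final. Thus $g$ is a head. The innermost head covering $x$ is $g$ or lies below $g$ on the stack of $x$, which proves the claim.

The endpoints of the heads cut the part of $W$ that they cover into at most $q$ windows, on each of which the innermost head is constant. By the claim, within one such window $W'$ all unmarked steps that are mapped into $I$ are mapped into a single block $I(W')$. These windows are disjoint, so the induction hypothesis gives
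$$N(I,W)\le\frac{m|W|}{K}+\sum_{W'}N(I(W'),W')\le\frac{m|W|}{K}+q\cdot\ell q^{j-1}+j\,\frac{m|W|}{K}.$$
This is (1).

Finally, apply (1) with $j=h$ to the whole schedule and the whole run, which takes $t$ steps. We obtain $t-1\le\ell q^h+t/2$. The minimality of $h$ gives $B^h\le T$, and hence $\ell\le2T/B^h$. Also $q\le3\Delta SB$. Therefore $t\le4T(3\Delta S)^h+2$. ∎

COROLLARY 3 *Let $\epsilon>0$. If $\Gamma$ has a schedule with $S$ cells and $T$ folds, and*
$$M\ge12\,nL^2(3\Delta)^\epsilon S^{1+\epsilon},$$
*then Patient Purging with cache $M$ takes at most $6\,T^{1+1/\epsilon}$ steps.*

**Proof.** No run takes more than $T_0$ steps, so we may assume $T\le T_0$. Take $B=\lceil(3\Delta S)^\epsilon\rceil$. Since $B^h\le T$, we have $h+1\le L$ and $(3\Delta S)^h\le T^{1/\epsilon}$. Since $B+1\le3(3\Delta S)^\epsilon$, Proposition 1 gives $K\ge2(h+1)m$. Now apply Theorem 2. ∎

The rule is not told $S$, $T$ or $\epsilon$, so a single run satisfies all of these bounds. For example, with roughly the square of a planner's memory, it needs at most roughly the square of the planner's time. This holds whatever order of evaluation the planner chooses, and however badly the values are ordered at line 3.

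### 3.3 Patient Purging can be Exponentially Better

The usual schemes have no such guarantee. By a *halving scheme* we mean one that keeps the best $M/2$ entries whenever the cache reaches $M$ entries. We require only that a factor with both a smaller Dset and a larger Sset than another is ranked better. This includes the scheme of (Bacchus, Dalmao, & Pitassi 2003), however its two criteria are combined.

Here and below we specify a network by a graph on binary variables. Each variable gets a uniform prior, and each edge gets an observed common child whose CPT has no zeros.

THEOREM 4 *There are networks with $n$ unobserved binary variables, no zeros, and a static ordering, together with cache sizes $M=O(n^4)$, on which Patient Purging takes polynomial time while LRU, FIFO and every halving scheme take $2^{\Omega(n/\log n)}$ steps.*

**Proof.** Let $r$ be large, $s=\lceil4\log_2r\rceil$ and $M=2^s$. The graph has three parts:

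- variables $A_0,\dots,A_s$, each adjacent to every other variable;
- a path $X_1,\dots,X_r$;
- for each $i$, a set $Y_i$ of $s+1$ variables forming a clique with $X_i$.

Thus $n=\Theta(r\log r)$. Use the ordering $A_0,\dots,A_s,X_1,Y_1,X_2,Y_2,\dots$, and try 0 before 1.

Under a fixed assignment to the $A$'s, the branch $X_i=a$ calls the subproblem for $Y_i$ and, if $i<r$, the subproblem for $X_{i+1}$. Both have a Dset consisting of the $A$'s and $X_i=a$. The first is the root of a tree of $2^{s+1}-1\ge M$ distinct nodes.

Apply Theorem 1 with $\delta=1$ to each of the $2M$ calls that branch on $X_1$. Take $U$ to be the $2(r-1)$ nodes below that call that branch on an $X$ variable, so that $T_U=O(rM)$. Here $\Delta=4$ and $L\le3n$, so $M\ge r^4$ is large enough. Patient Purging therefore takes $O(rM^2)$ steps in all.

For the other schemes, consider the call $c$ that branches on $X_1$ with every $A_j=1$. Until the first hit inside $c$, every entry made inside $c$ is discarded within $M$ further insertions. For LRU and FIFO this is immediate. For a halving scheme, note that nodes branching on an $A$ variable outrank all other nodes, and that $2^s-1\ge M/2$ of them were computed under $A_0=0$. From then on the cache always holds at least $M/2$ such nodes, so every purge discards all other entries.

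Suppose there is a first hit inside $c$, on a node whose Dset contains $X_i=a$. Its Dset also contains the current values of the $A$'s, so the previous call to this node was inside $c$ too. The two calls lie under different misses that branch on $X_i$. Hence a whole branch $X_i=1-a$ was executed between them. That branch had no hits and made at least $M$ insertions, so the entry is gone, a contradiction. Thus $c$ contains no hits, and it visits all $2^r$ assignments to the path. ∎

### 3.4 The Exponent Cannot be Improved

Theorem 1 loses only a constant factor in time, whereas Corollary 3 loses a power. We show that this power is unavoidable, for two separate reasons. Part (a) gives the price of searching top-down, and part (b) gives the price of not knowing the future.

THEOREM 5 *Fix $\epsilon,\eta,k>0$. For infinitely many $S$ there are $T$ and $M$, and call graphs with $\Delta\le3$, depth $n=O(\log^2S)$ and $M\ge S^{1+\epsilon}n^k$, as follows.*

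*(a) For a network with binary variables, no zeros, and a static ordering, there is a schedule with $S$ cells and at most $T$ folds. Yet every purging scheme with cache $M$, even a clairvoyant one, takes at least $T^{1+1/\epsilon-\eta}$ steps.*

*(b) On each of a finite set of Markov chains with zeros, searched in their natural order, a clairvoyant scheme with cache $S$ takes at most $T$ steps. Yet every online scheme with cache $M$, even a randomized one, takes at least $T^{1+1/\epsilon-\eta}$ expected steps on one of them.*

**Proof.** Let $s$ be large, and put
$$b=\lceil\epsilon s+\sqrt s\,\rceil,\qquad N=bs,\qquad S=(N+3)2^s,\qquad M=2^{b+s-1}.$$
Both constructions have depth $O(s^2)$, so $M\ge S^{1+\epsilon}n^k$ for large $s$. We prove upper bounds of $T=2^{N+O(s)}$ and lower bounds of $M^s/2$. This suffices, because $\log_2T=(\epsilon+o(1))s^2$ and $\log_2M^s=(1+\epsilon+o(1))s^2$.

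*The network for (a).* The variables, in order, are blocks $Y_1,Z_1,\dots,Y_s,Z_s$ followed by a single variable $E$. Each $Y_i$ has $b$ variables and each $Z_i$ has $s$. Join consecutive variables. Join $E$ to all $Y$ variables and to all of $Z_s$. For $i<s$, join all of $Z_i$ to the last variable of $Z_{i+1}$. Let $H$ be the call graph.

The unassigned variables are always connected. When the search branches inside $Y_i\cup Z_i$, the Dset consists of the assigned $Y$ variables, the block $Z_{i-1}$ (if $i>1$), and the assigned part of $Z_i$. When it branches on $E$, the Dset consists of all $Y$ variables and $Z_s$.

*The schedule.* For a bit string $p$ with $|p|\le N$, let $R(p)$ be the set of nodes at which exactly the first $|p|$ of the $Y$ variables are assigned, with values $p$, and which branch on a $Y$ variable or on $E$. Then $|R(p)|\le2^s$. If $|p|<N$, every path from $R(p)$ reaches $R(p0)\cup R(p1)$ within $s+1$ arcs.

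Visit the strings $p$ in postorder. Compute each node of $R(p)$ depth first from $R(p0)$ and $R(p1)$, and then free these two tables. At most $N+2$ tables and $s+1$ other cells are held at once, which is at most $S$ cells. There are at most $2^N\cdot2^s\cdot2^{s+2}$ folds.

*The lower bound.* A node is a *stage $i$ node* if it branches on the first variable of $Y_{i+1}$, or if $i=s$ and it branches on $E$. The Dset of any other node contains the Dset of its parent, so such a node has only one incoming arc. Hence a stage $i$ node $u$ with $i<s$ is the root of a complete binary tree, whose leaves are $2^{b+s}=2M$ distinct stage $i+1$ nodes. Call the internal nodes of this tree, including $u$, the *territory* of $u$. The territory of a stage $s$ node is the node itself. Territories are disjoint, and each can be entered only through its stage node.

A call to a stage node is *cold* if none of its territory is cached when the call starts. A cold call to $u$ misses on every node of its territory, and so it calls each of its $2M$ leaves exactly once. When the call to $u$ starts, at most $M$ of these leaves have a cached node in their territory. The others remain in that state until they are called. Thus a cold call at stage $i<s$ contains at least $M$ cold calls at stage $i+1$, and a cold call to the root of $H$ takes at least $M^s$ steps. This proves (a).

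*The graphs for (b).* Take disjoint copies $H_1,\dots,H_{2M}$ of $H$. Give each copy a *guide*, which makes the search follow the schedule above. The guide has a node $G(p)$ for each string $p$. This node first calls $G(p0)$ and $G(p1)$, if $|p|<N$. It then calls the root of a balanced binary tree with one leaf for each node of $R(p)$, and each leaf calls its node.

The root of the graph $\Gamma_\kappa$ first calls a balanced binary tree whose leaves are the roots of the $2M$ guides. It then calls a node $Q$, which calls the root of $H_\kappa$. Outside the copies of $H$, this graph is a tree. Place the roots of the copies in one layer below the whole tree, and subdivide the arcs entering the copies so that every arc descends exactly one layer. The depth is $O(s^2)$, and all sinks are in the last layer.

This layered graph is the call graph of a Markov chain. The $i$'th variable ranges over the $i$'th layer, and a transition has nonzero probability exactly when it is an arc. One more variable, with an observed child, ends the chain. A node $v$ corresponds to the subproblem whose Dset assigns $v$ to the variable of its layer. The values of each variable can be ordered to agree with the order of calls given above. The chains for different $\kappa$ differ in a single CPT row, namely the one for the last node on the path from $Q$ to $H_\kappa$.

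A clairvoyant scheme keeps the tables $R(p)$ just as the schedule does, and also keeps the root of $H_\kappa$. This needs at most $(N+2)2^s+1\le S$ entries. Each guide then takes $O(2^{N+2s})$ steps, and the call to $H_\kappa$ made from $Q$ is a hit. The total is $2^{N+O(s)}$.

For an online scheme, choose $\kappa$ uniformly at random. The run is independent of $\kappa$ until the distinguishing row is read. At that point the cache has entries from at most $M$ of the $2M$ copies. So with probability at least $1/2$ the ensuing call to the root of $H_\kappa$ is cold, and the expected time is at least $M^s/2$. This proves (b). ∎

On these graphs $n$, $\Delta$ and $L$ are at most polylogarithmic in $S$. By Corollary 3, Patient Purging therefore takes $T^{1+1/\epsilon+o(1)}$ steps on them, and the two bounds meet.

Part (a) also bears on the relation between search and elimination. With a full cache, Value Elimination matches variable elimination on the corresponding ordering (Bacchus, Dalmao, & Pitassi 2003, Corollary 2). When memory is limited, computing the same factors bottom-up can be better by a power, and Corollary 3 shows that Patient Purging loses no larger a power than it must.

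## 4 Conclusions

We have shown that backtracking inference can be given time–space guarantees without a plan for its cache. It is enough to keep each factor for a time proportional to what it cost. With memory larger by a factor polynomial in $n$ and $\Delta$, this nearly matches the best fixed allocation. With a further factor of $S^\epsilon$, it matches every schedule up to the exponent $1+1/\epsilon$, which no purging scheme can improve.

The guarantees are relative to the subproblems generated by the chosen ordering, so they do not make up for a poor ordering. We have not tested the rule experimentally, and we do not know how much of the factor $nL^2$ in Corollary 3 is necessary. It also remains open whether similar guarantees hold for orderings that learn from the history of the search, where a purged factor may be recomputed in a different way.

## References

Allen, D., and Darwiche, A. 2003. Optimal time–space tradeoff in probabilistic inference. In *IJCAI*.

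Bacchus, F.; Dalmao, S.; and Pitassi, T. 2003. Value elimination: Bayesian inference via backtracking search. In *UAI*. arXiv:1212.2452.

Bacchus, F.; Dalmao, S.; and Pitassi, T. 2009. Solving #SAT and Bayesian inference with backtracking search. *JAIR* 34.

Breuker, D. M.; Uiterwijk, J. W. H. M.; and van den Herik, H. J. 1994. Replacement schemes for transposition tables. *ICCA Journal* 17(4).

Darwiche, A. 2001. Recursive conditioning. *Artificial Intelligence* 126.

Deeds, K.; Merkl, T. C.; Pichler, R.; and Suciu, D. 2025. The space-time complexity of sum-product queries. arXiv:2509.11920.

Hopcroft, J.; Paul, W.; and Valiant, L. 1977. On time versus space. *JACM* 24(2).

Karlin, A. R.; Manasse, M. S.; Rudolph, L.; and Sleator, D. D. 1988. Competitive snoopy caching. *Algorithmica* 3.

Kirisame, M.; Lyubomirsky, S.; Haan, A.; Brennan, J.; He, M.; Roesch, J.; Chen, T.; and Tatlock, Z. 2021. Dynamic tensor rematerialization. In *ICLR*. arXiv:2006.09616.

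Kumar, R.; Purohit, M.; Svitkina, Z.; Vee, E.; and Wang, J. 2019. Efficient rematerialization for deep networks. In *NeurIPS*.

Mateescu, R., and Dechter, R. 2005. The relationship between AND/OR search and variable elimination. In *UAI*. arXiv:1207.1407.

Mateescu, R., and Dechter, R. 2007. A comparison of time-space schemes for graphical models. In *IJCAI*.

Pugh, W. 1988. An improved replacement strategy for function caching. In *ACM Conference on LISP and Functional Programming*.

Sleator, D. D., and Tarjan, R. E. 1985. Amortized efficiency of list update and paging rules. *CACM* 28(2).

Young, N. E. 2002. On-line file caching. *Algorithmica* 33.
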